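# Singular Value Thresholding Is Individually Fair Without Being Accurate

Claude

*Autonomous unpublished manuscript*

## Abstract

Singular value thresholding (SVT) has been proposed as a pre-processing step for individual fairness (IF). Its known guarantee on latent covariates passes through the estimation error of the worst row, so it fails as soon as one individual is estimated badly. We ask whether SVT must be accurate in order to be fair, and show that it need not be. With no assumption on rank, incoherence or spectral gaps, SVT acts on each individual's latent row, up to a small error, as a linear map. This map depends on the individual only through the noise variances of their record. We deduce the exact worst-case Lipschitz constant of SVT between equally noisy individuals. For universal SVT it is at most 2, and 2 cannot be improved. The dependence on noise is real: of two individuals with identical latent rows, the noisier can receive nearly twice the estimate of the other. Finally, we find the largest shrinkage rule that does not stretch latent distances, and show that it keeps the error rate of universal SVT.

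## 1 Introduction

Individual fairness (IF) asks that the outputs for two people differ by at most a constant times the distance between those people (Dwork et al., 2012). The distance that matters is usually between their true characteristics, while an algorithm sees only noisy, incomplete records.

Zhang, Cen and Shah (2023) proposed to address this with matrix estimation (ME). They replace the data by its singular value thresholding (SVT) estimate $\hat A$ before running an inference algorithm. With respect to the latent rows $\mathbf A_i$, their guarantee amounts to

$$\|\hat{\mathbf A}_i-\hat{\mathbf A}_j\|\le \|\mathbf A_i-\mathbf A_j\|+2\max_k\|\hat{\mathbf A}_k-\mathbf A_k\|. \tag{1}$$

This inequality holds for every estimator, and it treats fairness as a consequence of accuracy. But an inaccurate estimator is still fair if it makes similar errors on similar people. We therefore ask: *how much can SVT stretch the latent distance between two individuals when it is not accurate?*

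Consider $m$ individuals and $n$ features, each entry observed with probability $p$, and let $N=m+n$. Our contributions are as follows.

- **We show that SVT is fair without being accurate.** Suppose $Np\gtrsim\log^2N$. For every matrix $A$ of rank $r$, with high probability, universal SVT (USVT) satisfies
$$\|\hat{\mathbf A}_i-\hat{\mathbf A}_j\|_{\rm rms}\le 2\|\mathbf A_i-\mathbf A_j\|_{\rm rms}+C\sqrt{\frac{\min(r,mp)+\log^2N}{np}}$$
for all pairs with the same noise variances. The additive term can vanish even when consistent estimation is impossible.

- **We find the sharp constants, and show that SVT inflates noisy individuals.** Each individual's estimate is scaled by a deterministic gain that increases with their noise level. A rank-one example attains our bounds on both the stretch and the effect of unequal noise.

- **We remove both effects at no cost in error rate.** We determine the largest shrinkage rule with Lipschitz constant 1. Combined with random rounding of the data, it gives a constant arbitrarily close to 1 for all noise distributions.

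## 2 Related Work

**Matrix estimation.** Chatterjee (2015) bounds the mean squared error of USVT, which does not control the maximum in (1). Row-wise and entrywise error bounds are given by Abbe et al. (2020), Tong et al. (2023), Tran and Vu (2025) and Mehrotra et al. (2026), among others. For $m\le n$, the last of these gives a root-mean-square row error of order $(mp)^{-1/2}$, times powers of the rank, the coherence and $\log N$. It assumes approximate low rank, incoherence and a large top singular value. Inserting such a bound into (1) is the best existing route we know to IF on latent covariates for spectral estimators. Our additive term has $np$ in place of $mp$ and needs none of these assumptions. Mukherjee et al. (2024) and Kannan et al. (2026) study pairwise distances after spectral denoising, with guarantees that depend on the strength of the signal.

**Unequal noise.** Unequal variances are known to bias singular vectors (Zhang, Cai and Wu, 2022). Our gains solve the Dyson equation of random matrix theory (Alt et al., 2017), which Landa and Kluger (2023) use to equalize noise. The closest work in technique is Liu, Wang and Wang (2026), who use this equation to extract a deterministic bias in the eigenspaces of low-rank signals. Our expansion holds for signals of any rank, includes singular values just above the noise edge, and yields sharp constants for pairwise distances. The proof uses standard resolvent identities, leave-one-out conditioning as in Abbe et al. (2020), and a power series in the noise as in Eldridge et al. (2018).

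**Individual fairness.** Rothblum and Yona (2018) study IF with an additive slack. Khani and Liang (2020) show that feature noise creates disparities between groups in linear regression.

**Shrinkage.** Gavish and Donoho (2017) and Leeb (2020) derive optimal singular value shrinkers under white noise. Leeb's shrinker for operator norm loss reappears in Section 4.4 as the solution of a fairness problem.

## 3 Problem Statement

### 3.1 Setup

Let $A\in[-1,1]^{m\times n}$ be deterministic, with row $\mathbf A_i$ describing individual $i$. Let $X_{ik}\in[-1,1]$ be independent with $\mathbb EX_{ik}=A_{ik}$. Each is observed independently with probability $p$. Put $Z_{ik}=X_{ik}$ if the entry is observed and $Z_{ik}=0$ otherwise, and let $\hat p$ be the observed fraction. Then

$$\mathbb EZ=pA,\qquad V_{ik}:=\operatorname{Var}Z_{ik}\le p .$$

We write $\|\mathbf x\|_{\rm rms}=\|\mathbf x\|_2/\sqrt n$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_{2,\infty}$ is the largest Euclidean row norm. Let $\rho=\max(m,n)$, and let $s_\ell$ be the singular values of $A$. Define the *noise edge*, the *effective rank* and the *slack* by

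$$\tau_0=\sqrt{mp}+\sqrt{np},\qquad \kappa=\sum_\ell\min\Big\{1,\frac{p^2s_\ell^2}{\tau_0^2}\Big\},\qquad \varepsilon=\sqrt{\frac{\kappa+\log^2N}{np}} .$$

Since $Np\le\tau_0^2\le2Np$ and $\|A\|_F^2\le mn$,

$$\kappa\le\min\big\{\operatorname{rank}A,\ \|A\|_*\sqrt{p/N},\ pmn/N\big\}. \tag{2}$$

**Standing assumption.** Fix $\eta\in(0,1/3)$ and put $\tau_\eta=(1+\eta)\tau_0$. We assume $Np\ge C_0\log^2N$ for a sufficiently large $C_0=C_0(\eta)$. Constants $C$ depend only on $\eta$ and may change from line to line.

### 3.2 Individual Fairness

Suppose the inference algorithm $h$ satisfies $D(h(i,B),h(j,B))\le K_1\|\mathbf B_i-\mathbf B_j\|_{\rm rms}$ for a metric $D$ on outcomes. Any bound on $\|\hat{\mathbf A}_i-\hat{\mathbf A}_j\|_{\rm rms}$, multiplied by $K_1$, is then an IF guarantee for $h$ applied to $\hat A$. The choice $h(i,B)=\mathbf B_i$ shows that this reduction loses nothing in the worst case.

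We measure the difference in noise between two individuals by

$$\Delta_{ij}=\frac1{np}\sum_{k=1}^n|V_{ik}-V_{jk}|\in[0,1].$$

**Problem statement.** Find the best bound on $\|\hat{\mathbf A}_i-\hat{\mathbf A}_j\|_{\rm rms}$ in terms of $\|\mathbf A_i-\mathbf A_j\|_{\rm rms}$ and $\Delta_{ij}$ that holds for every $A$.

### 3.3 Examples

**Example 3.1 (Recommendation).** One user likes every item and all others are indifferent, so $A$ has one row of ones and is otherwise zero. Observed ratings are exact. If $np\to\infty$, then $\|Z\|\sim\sqrt{np}$ and USVT returns $\hat A=0$ with high probability. The mean squared error is $1/m$, but the largest row error is $1$. So a vanishing mean squared error does not make the last term of (1) vanish, contrary to a suggestion in Zhang, Cen and Shah (2023, Section 4.3). The output is nevertheless perfectly fair.

**Example 3.2 (Admissions).** A small pool of applicants answers random questions from a very large bank, with $p\le1/2$, $mp$ bounded and $np\gg\log^2N$. A constant fraction of the questions is answered by nobody. No estimator is consistent, even over rank-one sign matrices, so (1) cannot give a vanishing additive term. Yet $\varepsilon\to0$ by (2).

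## 4 Main Results

Section 4.1 describes what SVT does to one individual. Sections 4.2 and 4.3 give the fairness guarantee and its sharpness, and Section 4.4 treats performance. All proofs are in the Appendix.

### 4.1 Singular Value Thresholding

Write $Z=\sum_\ell\sigma_\ell\mathbf u_\ell\mathbf v_\ell^T$ with $\sigma_1\ge\sigma_2\ge\cdots$, and let $S(\tau)=\{\ell:\sigma_\ell>\tau\}$. For a function $\psi\ge0$, SVT forms

$$\tilde A=\sum_{\ell\in S(\tau)}\psi(\sigma_\ell)\mathbf u_\ell\mathbf v_\ell^T$$

and clips its entries to $[-1,1]$ to obtain $\hat A$. USVT is the choice $\tau=(2+3\eta)\sqrt{\rho\hat p}$ and $\psi(\sigma)=\sigma/\hat p$.

For $\sigma\ge\tau_0$, define the *gains* $\gamma_i(\sigma)$ of the individuals and $\gamma'_k(\sigma)$ of the features by iterating the following system, starting from all ones:

$$\gamma_i=1+\frac{\gamma_i}{\sigma^2}\sum_kV_{ik}\gamma'_k,\qquad \gamma'_k=1+\frac{\gamma'_k}{\sigma^2}\sum_iV_{ik}\gamma_i . \tag{3}$$

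Let $t=t(\sigma)$ be the smaller root of $\sigma^2t=(1+mpt)(1+npt)$, and put

$$\Lambda(\sigma)=1+np\,t(\sigma),\qquad \Lambda'(\sigma)=1+mp\,t(\sigma).$$

For $m=n$, this is $\Lambda(\sigma)=2/\big(1+\sqrt{1-4np/\sigma^2}\big)$.

**Lemma 4.1.** *The iteration converges to a solution of (3). The gains are continuous and nonincreasing in $\sigma$, and nondecreasing in each $V_{ik}$. Moreover:*

1. *$1\le\gamma_i\le\Lambda$ and $1\le\gamma_k'\le\Lambda'$. The upper bounds are equalities when $V\equiv p$.*
2. *$|\gamma_i-\gamma_j|\le\Lambda(\Lambda-1)\Delta_{ij}$.*
3. *For $\sigma>\tau_0$, we have $\Lambda,\Lambda'\le\sigma^2/(\sigma^2-\tau_0^2)$ and $p\sqrt{mn}\,t\le\tau_0^2/\sigma^2$. For $\sigma^2\ge4\rho p$, we have $\Lambda\le1+\rho p/(\sigma^2-3\rho p)\le2$.*

Our main technical result says that, along the retained directions, each noisy record behaves like the latent row multiplied by that individual's gain.

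**Theorem 4.2.** *For every $A$, with probability at least $1-N^{-6}$,*

$$\max_{i\in[m]}\sum_{\ell\in S(\tau_\eta)}\Big(\langle\mathbf Z_i,\mathbf v_\ell\rangle-p\,\gamma_i(\sigma_\ell)\langle\mathbf A_i,\mathbf v_\ell\rangle\Big)^2\le Cp\,(\kappa+\log^2N).$$

To interpret this, put $w(\sigma)=p\psi(\sigma)/\sigma$ and

$$T_i=\sum_{\ell\in S(\tau)}w(\sigma_\ell)\,\gamma_i(\sigma_\ell)\,\mathbf v_\ell\mathbf v_\ell^T .$$

Since $\tilde{\mathbf A}_i=p^{-1}\sum_{\ell\in S(\tau)}w(\sigma_\ell)\langle\mathbf Z_i,\mathbf v_\ell\rangle\mathbf v_\ell$, the theorem gives, for all $\tau\ge\tau_\eta$ and all $\psi$ at once,

$$\|\tilde{\mathbf A}_i-T_i\mathbf A_i\|_{\rm rms}\le C\varepsilon\max_{\ell\in S(\tau)}w(\sigma_\ell). \tag{4}$$

The vectors $\mathbf v_\ell$ may be far from the singular vectors of $A$, and then SVT is inaccurate. But they are the same for everyone, and $T_i$ depends on $i$ only through the variances $V_{i1},\dots,V_{in}$.

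### 4.2 IF With Respect to Latent Covariates

Define

$$L=L(\tau,\psi)=\sup_{\sigma>\tau}\frac{p\,\psi(\sigma)}{\sigma}\,\Lambda(\sigma).$$

**Theorem 4.3.** *On the event of Theorem 4.2, for all $\tau\ge\tau_\eta$, all $\psi$ and all $i,j\in[m]$,*

$$\|\hat{\mathbf A}_i-\hat{\mathbf A}_j\|_{\rm rms}\le L\Big(\|\mathbf A_i-\mathbf A_j\|_{\rm rms}+(\Lambda(\tau)-1)\,\Delta_{ij}\,\|\mathbf A_j\|_{\rm rms}+C\varepsilon\Big). \tag{5}$$

Both $\tau$ and $\psi$ may depend on the data. In particular, the constants may be evaluated with $\tau$ just below the smallest retained singular value.

**Corollary 4.4.** *For every $A$, with probability at least $1-N^{-5}$, USVT satisfies*

$$\|\hat{\mathbf A}_i-\hat{\mathbf A}_j\|_{\rm rms}\le2\|\mathbf A_i-\mathbf A_j\|_{\rm rms}+2\Delta_{ij}+C\varepsilon\qquad\text{for all }i,j.$$

*If all $X_{ik}\in\{-1,1\}$, the right side is at most $(2+4p)\|\mathbf A_i-\mathbf A_j\|_{\rm rms}+C\varepsilon$. If observed entries are exact, it is at most $6\|\mathbf A_i-\mathbf A_j\|_{\rm rms}+C\varepsilon$.*

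### 4.3 Sharpness

A single rank-one example accounts for the first two terms of (5).

**Theorem 4.5.** *Fix $\lambda>1+\eta$, $c\in(0,1]$ and $\Delta\in[0,1]$. Consider any sequence of $(m,n,p,\delta)$ with $\delta\to0$ and $\delta^2p\min(m,n)/\log^2N\to\infty$. There are rank-one matrices $A$ and noise distributions with*

$$\mathbf A_1=-\mathbf A_2=\mathbf A_3,\qquad\|\mathbf A_1\|_{\rm rms}\sim c\sqrt\delta\gg\varepsilon,\qquad\Delta_{12}=0,\qquad\Delta_{13}\to\Delta,$$

*for which the following holds with probability tending to 1. First, $\sigma_1=(\lambda+o(1))\tau_0$. Second, for every $\tau\in[\tau_\eta,\sigma_1)$ and every $\psi$ with $L_1:=p\psi(\sigma_1)\Lambda(\sigma_1)/\sigma_1\le1/c$,*

$$\hat{\mathbf A}_1=L_1\mathbf A_1,\qquad\hat{\mathbf A}_2=L_1\mathbf A_2,\qquad\hat{\mathbf A}_3=\frac{L_1\mathbf A_3}{1+(\Lambda(\sigma_1)-1)\Delta},$$

*up to errors of root-mean-square norm $o(1)\,L_1\|\mathbf A_1\|_{\rm rms}$.*

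**The constant $L$ is exact.** Fix $m/n$ and $\tau/\tau_0\ge1+\eta$, and let $w$ be a fixed bounded continuous function of $\sigma/\tau_0$. By choosing $\lambda$ and taking $c$ small, we can make the stretch between individuals 1 and 2 arbitrarily close to $L$. Since $\delta$ may tend to zero arbitrarily slowly, no smaller constant is valid with any vanishing additive term.

For USVT on square matrices, the exact constant tends to 2 as $\eta\to0$. At the threshold $2.01\sqrt{n\hat p}$ it is about $1.82$.

**Noise inflates estimates.** Individuals 1 and 3 have the same latent row. With $\Delta=1$, the noisier one receives $\Lambda(\sigma_1)$ times the estimate of the other. This ratio can approach 2 for USVT, and it does not depend on $\psi$. For $\psi(\sigma)=\sigma/p$, letting $\Delta\downarrow0$ and $\lambda\downarrow\tau/\tau_0$ shows that the coefficient $L(\Lambda(\tau)-1)$ in (5) is also best possible.

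The dependence of the slack on $\kappa$ is sharp as well, at least before clipping.

**Proposition 4.6.** *Fix a deterministic $\tau$ and let $\psi(\sigma)=\sigma/p$. Suppose every nonzero singular value of $pA$ exceeds $\tau+2\tau_0$. Suppose also that $\mathbf A_1=\mathbf A_2=0$, with $X_{1k}$ and $X_{2k}$ uniform signs. Then*

$$\mathbb E\|\tilde{\mathbf A}_1-\tilde{\mathbf A}_2\|_{\rm rms}^2\ge\frac{\kappa}{np}.$$

### 4.4 Performance Under Individual Fairness

We have $L\le1$ exactly when $\psi\le\psi_\star$ above the threshold, where

$$\psi_\star(\sigma)=\frac{\sigma}{p\Lambda(\sigma)}=\frac xp\sqrt{\frac{x^2+mp}{x^2+np}},\qquad x=t(\sigma)^{-1/2}.$$

Hard thresholding, $\psi(\sigma)=\sigma/p$, violates this condition. Soft thresholding, $\psi(\sigma)=(\sigma-\tau)/p$, satisfies it by Lemma 4.1(3).

For $m\le n$, the function $p\psi_\star$ is precisely the asymptotically optimal shrinker for operator norm loss under white noise of variance $p$ (Leeb, 2020, Theorem 3.1). That shrinker is therefore also the largest one that never stretches latent distances between equally noisy individuals.

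To handle unequal noise, we use *random rounding*: each observed $X_{ik}$ is independently replaced by a random sign with conditional mean $X_{ik}$. In the next result $p$ is taken as known.

**Theorem 4.7.** *Apply random rounding, followed by SVT with $\psi=\psi_\star$ and $\tau=\lambda\tau_0$, where $\lambda\ge1+\eta$. For every $A$ and all noise distributions, with probability at least $1-N^{-5}$,*

$$\|\hat{\mathbf A}_i-\hat{\mathbf A}_j\|_{\rm rms}\le\Big(1+\frac{2p}{\lambda^2-1}\Big)\|\mathbf A_i-\mathbf A_j\|_{\rm rms}+C\varepsilon\qquad\text{for all }i,j,$$

*and*

$$\frac1{mn}\|\hat A-A\|_F^2\le\frac{C\lambda^2\kappa}{p\min(m,n)} .$$

By (2), for fixed $\lambda$ the error is $O\big(\|A\|_*/(\min(m,n)\sqrt{\rho p})\big)$. This is the rate of USVT (Chatterjee, 2015).

## 5 Discussion

**Combining the results.** For a signal of rank $r$, the mean squared error scales as $r/(p\min(m,n))$, while the squared slack is at most $(r+\log^2N)/(np)$. Accuracy needs many observations of every individual and of every feature. Fairness needs only many observations of every individual.

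**Many features.** If $n\gg m$ and $np\gg\log^2N$, then $\varepsilon\to0$ for every $A$, including matrices of full rank. This does not rest on SVT returning zero. In Example 3.2, a rank-one sign matrix has $\|pA\|=\sqrt{mp}\sqrt{np}$, so USVT retains a component once $mp$ exceeds an absolute constant.

**Many individuals.** If $m\gtrsim n$, the slack has the order of the bound on the average error, up to the logarithmic term. It nevertheless applies to every pair, including individuals whose own rows are estimated badly.

**Where the stretch comes from.** An individual's noise helps determine the directions onto which their record is projected, so part of that noise returns as apparent signal. The gain $\gamma_i$ measures this feedback. It is close to 1 for strong components and largest for components near the threshold.

## 6 Conclusion

SVT is individually fair on latent covariates, up to a small slack and an explicit effect of unequal noise, whether or not it is accurate. We determined its worst-case Lipschitz constant and the largest shrinker for which that constant is 1. Our constants are sharp over all variance profiles and may be smaller for a particular profile. We have not optimized the logarithmic term or treated non-Euclidean distances.

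## References

- E. Abbe, J. Fan, K. Wang and Y. Zhong (2020). Entrywise eigenvector analysis of random matrices with low expected rank. *Ann. Statist.* 48.
- J. Alt, L. Erdős and T. Krüger (2017). Local law for random Gram matrices. *Electron. J. Probab.* 22.
- S. Chatterjee (2015). Matrix estimation by universal singular value thresholding. *Ann. Statist.* 43.
- C. Dwork, M. Hardt, T. Pitassi, O. Reingold and R. Zemel (2012). Fairness through awareness. *ITCS*.
- J. Eldridge, M. Belkin and Y. Wang (2018). Unperturbed: spectral analysis beyond Davis–Kahan. *ALT*.
- M. Gavish and D. Donoho (2017). Optimal shrinkage of singular values. *IEEE Trans. Inform. Theory* 63.
- R. Kannan, K. Shin and D. Woodruff (2026). SVD provably denoises nearest neighbor data. arXiv:2604.03831.
- F. Khani and P. Liang (2020). Feature noise induces loss discrepancy across groups. *ICML*.
- T. Klein and E. Rio (2005). Concentration around the mean for maxima of empirical processes. *Ann. Probab.* 33.
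- B. Landa and Y. Kluger (2023). The Dyson equalizer: adaptive noise stabilization for low-rank signal detection and recovery. arXiv preprint.
- R. Latała, R. van Handel and P. Youssef (2018). The dimension-free structure of nonhomogeneous random matrices. *Invent. Math.* 214.
- W. Leeb (2020). Optimal singular value shrinkage for operator norm loss. arXiv:2005.11807.
- F. Liu, K. Wang and W. Wang (2026). Geometric bias in eigenspace perturbation under random heterogeneous noise. arXiv:2606.11263.
- A. Mehrotra, P. Tran, V. Vu and M. Zampetakis (2026). Improved guarantees for heterogeneous treatment-effect estimation via matrix completion. arXiv:2605.30319.
- C. S. Mukherjee, N. Deorkar and J. Zhang (2024). Capturing the denoising effect of PCA via compression ratio. *NeurIPS*.
- G. Rothblum and G. Yona (2018). Probably approximately metric-fair learning. *ICML*.
- M. Talagrand (1996). A new look at independence. *Ann. Probab.* 24.
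- X. Tong, W. Wang and Y. Wang (2023). Uniform error bound for PCA matrix denoising. arXiv:2306.12690.
- B. Tran and V. Vu (2025). Fast exact recovery of noisy matrix from few entries: the infinity norm approach. arXiv:2501.19224.
- J. Xu (2018). Rates of convergence of spectral methods for graphon estimation. *ICML*.
- A. Zhang, T. Cai and Y. Wu (2022). Heteroskedastic PCA: algorithm, optimality, and applications. *Ann. Statist.* 50.
- C. Zhang, S. Cen and D. Shah (2023). Matrix estimation for individual fairness. *ICML*; arXiv:2302.02096.

## A Appendix

### A.1 Proof of Lemma 4.1

The equation for $t$ is $mnp^2t^2-(\sigma^2-Np)t+1=0$, which has positive real roots for $\sigma\ge\tau_0$. Since $t=\Lambda\Lambda'/\sigma^2$, the pair $(\Lambda,\Lambda')$ solves (3) when $V\equiv p$.

By induction, the iterates are polynomials in $\sigma^{-2}$ and the $V_{ik}$ with nonnegative coefficients. They increase coefficientwise and are bounded by $(\Lambda,\Lambda')$. Their limit therefore solves (3), and it is a power series in $\sigma^{-2}$ with nonnegative coefficients that converges at $\sigma=\tau_0$. This gives continuity, monotonicity and the bounds in part 1.

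If $V\equiv p$, the limit takes one value $\gamma$ on individuals and one value $\gamma'$ on features. Then $\gamma\gamma'/\sigma^2$ is a root of the quadratic and is at most $t$, so it equals $t$. This proves the equality case.

For part 2, (3) gives $1/\gamma_i=1-\sigma^{-2}\sum_kV_{ik}\gamma_k'$. Hence

$$|\gamma_i-\gamma_j|=\frac{\gamma_i\gamma_j}{\sigma^2}\Big|\sum_k(V_{ik}-V_{jk})\gamma_k'\Big|\le\frac{\Lambda^2\Lambda'}{\sigma^2}\,np\,\Delta_{ij}=\Lambda(\Lambda-1)\Delta_{ij}.$$

For part 3, the product of the roots is $1/(mnp^2)$, so $p\sqrt{mn}\,t\le1$. Since $\sigma^2t=\Lambda\Lambda'$ is nonincreasing, comparison with $\sigma=\tau_0$ gives $p\sqrt{mn}\,t\le\tau_0^2/\sigma^2$. Finally,

$$1/t=\sigma^2-Np-mnp^2t\ge\sigma^2-Np-p\sqrt{mn}\ge\max\{\sigma^2-\tau_0^2,\ \sigma^2-3\rho p\}.$$

The remaining bounds follow because $mp,np\le\rho p\le\tau_0^2$. ∎

### A.2 Proof of Theorem 4.2

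We use three published inequalities. Their constants are absolute.

**(F1)** (Latała et al., 2018, Theorem 4.9, in a weaker form.) Let $W$ be an $m\times n$ matrix with independent centered entries, each bounded by $b$ and of variance at most $v$. For every integer $k\ge1$,
$$(\mathbb E\|W\|^{2k})^{1/2k}\le N^{1/2k}\big(\sqrt{mv}+\sqrt{nv}\big)+C\sqrt k\,N^{1/k}b .$$

**(F2)** (Talagrand, 1996.) If $\xi$ has independent coordinates in $[-b,b]$ and $f$ is convex and 1-Lipschitz, then
$$\mathbb P\big(|f(\xi)-\mathbb Ef(\xi)|>s\big)\le Ce^{-s^2/(Cb^2)}.$$

**(F3)** (Klein and Rio, 2005, Theorem 1.1, applied to a norm.) Let $\zeta_k$ be independent centered vectors in a Euclidean space with $\|\zeta_k\|_2\le b$. Put $W=\|\sum_k\zeta_k\|_2$ and $v=\sup_{\|y\|_2\le1}\sum_k\mathbb E\langle y,\zeta_k\rangle^2$. With probability at least $1-e^{-s}$,
$$W\le C\big(\mathbb EW+\sqrt{vs}+bs\big).$$

**Notation.** Let $\mathcal Z,\mathcal M,\mathcal E$ be the $N\times N$ symmetric matrices $\tau_0^{-1}\begin{pmatrix}0&B\\B^T&0\end{pmatrix}$ for $B=Z,\ pA,\ Z-pA$ respectively. Put

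$$q=\log N,\qquad\beta=1/\tau_0,\qquad\nu=p\beta^2\in\Big[\frac1{2N},\frac1N\Big],\qquad\theta=\sqrt{\nu(\kappa+q^2)} .$$

Then $|\mathcal E_{ab}|\le2\beta$ and $\mathcal V_{ab}:=\mathbb E\mathcal E_{ab}^2\le\nu$. The standing assumption gives $\beta q\le C_0^{-1/2}$, which we may take as small as needed.

In this subsection, $\gamma_a(\lambda)$ for $a\in[N]$ lists the gains of individuals and features at $\sigma=\lambda\tau_0$. System (3) becomes

$$\gamma_a\big(1-\lambda^{-2}(\mathcal V\gamma)_a\big)=1. \tag{6}$$

Apply (F1) with $k=\lceil C_1q\rceil$, followed by Markov's inequality. With probability at least $1-N^{-10}$, we get $\|\mathcal E\|\le e^{6/C_1}(1+C\beta\sqrt k)$. Choosing $C_1$ and then $C_0$ large, the event

$$\mathcal N=\{\|\mathcal E\|\le1+\eta/4\}$$

has probability at least $1-N^{-10}$.

Let $\xi_a$ be column $a$ of $\mathcal E$, and let $\mathcal E^{(a)}$ be $\mathcal E$ with row and column $a$ removed. The vector $\xi_a$ has independent coordinates and is independent of $\mathcal E^{(a)}$. Put $G(z)=(z-\mathcal E)^{-1}$, and let $G^{(a)}(z)$ be $(z-\mathcal E^{(a)})^{-1}$ padded with a zero row and column. Block inversion gives

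$$\frac1{G_{aa}}=z-\xi_a^TG^{(a)}\xi_a,\qquad e_a^TG=G_{aa}\big(e_a^T+\xi_a^TG^{(a)}\big),\qquad G=G^{(a)}+\big(e_a+G^{(a)}\xi_a\big)e_a^TG. \tag{7}$$

On $\mathcal N$, for $|z|\ge1+\eta/2$, the norms of $\xi_a$, $zG(z)$ and $zG^{(a)}(z)$ are at most $C$. When conditioning on $\mathcal E^{(a)}$ below, we consider only values with $\|\mathcal E^{(a)}\|\le1+\eta/4$, since $\mathcal N$ implies this bound.

We first prove two lemmas.

**Lemma A.1.** *On $\mathcal N$, outside an event of probability at most $N^{-8}$, the quantities $g_a(\lambda):=\lambda G_{aa}(\lambda)$ satisfy*

$$|g_a(\lambda)-\gamma_a(\lambda)|\le C\beta\sqrt q\qquad\text{for all }a\text{ and all real }\lambda\ge1+\eta .$$

*Proof.* Fix $a$ and $\lambda$, and condition on $\mathcal E^{(a)}$. The matrix $B=\lambda G^{(a)}(\lambda)$ is positive semidefinite with $\|B\|\le C$. So $f=\|B^{1/2}\xi_a\|_2$ is convex and $C$-Lipschitz in $\xi_a$, and $\mathbb Ef^2=\sum_b\mathcal V_{ab}B_{bb}\le C$.

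By (F2), $\operatorname{Var}f\le C\beta^2$, and $|f-\mathbb Ef|\le C\beta\sqrt q$ with probability at least $1-N^{-10}$. In that case,

$$\Big|\xi_a^TB\xi_a-\sum_b\mathcal V_{ab}B_{bb}\Big|\le C\beta\sqrt q. \tag{8}$$

Take a union bound over $a$ and over $N$ equally spaced values of $1/\lambda$ in $(0,1/(1+\eta)]$. On $\mathcal N$, the matrix $B$ is $C$-Lipschitz in $1/\lambda$. Since $1/N\le\beta$, (8) extends to all $\lambda\ge1+\eta$.

By (7), $\lambda(G-G^{(a)})$ is positive semidefinite of rank one, so its trace is at most $C$. Replacing $B_{bb}$ by $g_b$ in (8) therefore costs at most $C\nu$. The first identity in (7) now gives

$$g_a\big(1-\lambda^{-2}(\mathcal Vg)_a\big)=1+r_a,\qquad|r_a|\le r_*:=C\beta\sqrt q .$$

Combining this with (6),

$$g_a-\gamma_a=\lambda^{-2}g_a\gamma_a\big(\mathcal V(g-\gamma)\big)_a+\gamma_ar_a .$$

Let $d$ and $d'$ be the maxima of $|g_a-\gamma_a|$ over individuals and over features, and let $d_*=\max(d,d')$. By Lemma 4.1,

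$$d\le\alpha d'+C(d_*^2+r_*),\qquad d'\le\alpha'd+C(d_*^2+r_*),$$

where $\alpha=np\Lambda^2/\sigma^2$ and $\alpha'=mp\Lambda'^2/\sigma^2$ are at most $C$. By Lemma 4.1(3),

$$\alpha\alpha'=mnp^2t^2\le(1+\eta)^{-4}.$$

Substituting each inequality into the other gives $d_*\le C_2(d_*^2+r_*)$ for some $C_2=C_2(\eta)$.

For $C_0$ large we have $4C_2^2r_*<1$, and then $d_*$ cannot equal $2C_2r_*$. Since $d_*$ is continuous in $\lambda$ and tends to $0$ as $\lambda\to\infty$, it stays below $2C_2r_*$. ∎

**Lemma A.2.** *Let $Q$ be a deterministic $N\times N$ matrix with $\|Q\|\le1$, $\|Q\|_F^2\le2\kappa$ and $\|Q\|_{2,\infty}\le\sqrt p$. On $\mathcal N$, outside an event of probability at most $N^{-8}$,*

$$\|\xi_a^TG^{(a)}(z)Q\|_2\le C\theta\qquad\text{for all }a\text{ and all complex }z\text{ with }|z|=1+\eta/2 .$$

*Proof.* Denote the left side by $W_a(z)$. Fix $a$ and $z$, condition on $\mathcal E^{(a)}$, and put $B=G^{(a)}(z)Q$. Apply (F3) to the vectors $\xi_a(b)\,e_b^TB$, viewed in $\mathbb R^{2N}$. Here $\mathbb EW_a\le\sqrt\nu\|B\|_F\le C\sqrt{\nu\kappa}$ and $v\le\nu\|B\|^2\le C\nu$. With probability at least $1-N^{-10}$,

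$$W_a\le C\big(\theta+\beta q\,\|G^{(a)}Q\|_{2,\infty}\big). \tag{9}$$

Take a union bound over $a$ and over $N$ equally spaced points of the circle. At each such point, let $W_*=\max_aW_a$. On $\mathcal N$, the third and second identities in (7) give, in turn,

$$\|G^{(a)}Q\|_{2,\infty}\le C\|GQ\|_{2,\infty}\le C(\sqrt p+W_*).$$

Since $\beta q\sqrt p=q\sqrt\nu\le\theta$, (9) yields $W_*\le C\theta+C\beta qW_*$. For $C_0$ large, the last term can be absorbed into the left side.

Finally, $W_a$ is $C$-Lipschitz on the circle and $1/N\le\theta$. So the bound extends to the whole circle. ∎

*Proof of Theorem 4.2.* Using functional calculus, factor $\mathcal M=QH$ with $H=\max(|\mathcal M|,1)$. Then $Q^2=\min(\mathcal M^2,1)$, so $\|Q\|\le1$ and $\|Q\|_F^2=2\kappa$. Also,

$$\|e_a^TQ\|_2^2\le\|e_a^T\mathcal M\|_2^2\le\rho p^2/\tau_0^2\le p. \tag{10}$$

Thus Lemma A.2 applies to $Q$. We work on $\mathcal N$ and assume the conclusions of both lemmas. This has probability at least $1-N^{-6}$.

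For $\ell\in S(\tau_\eta)$, the vectors $\phi_\ell=(\mathbf u_\ell,\mathbf v_\ell)/\sqrt2$ are orthonormal eigenvectors of $\mathcal Z$, with eigenvalues $\lambda_\ell=\sigma_\ell/\tau_0>1+\eta$. Collect them as the columns of $\Phi$, and let $\Sigma=\operatorname{diag}(\lambda_\ell)$. Put $Y=H\Phi\Sigma^{-1}$, with columns $y_\ell$.

We have $H^2\preceq I+\mathcal M^2$, and $\mathcal M\Phi\Sigma^{-1}=\Phi-\mathcal E\Phi\Sigma^{-1}$ has norm at most 2. Hence

$$\|Y\|^2\le5. \tag{11}$$

The eigenvalue equation gives $\phi_\ell=G(\lambda_\ell)\mathcal M\phi_\ell$, and by construction $\mathcal M\phi_\ell=\lambda_\ell Qy_\ell$. Fix $a$. By the second identity in (7),

$$\lambda_\ell\phi_\ell(a)=g_a(\lambda_\ell)\big[(\mathcal M\phi_\ell)(a)+F(\lambda_\ell)y_\ell\big],\qquad F(z):=z\,\xi_a^TG^{(a)}(z)Q. \tag{12}$$

The Neumann series gives $F(z)=\sum_{k\ge0}z^{-k}F_k$ for $|z|>1+\eta/4$, with row vectors $F_k$ that do not depend on $z$. Lemma A.2 and Cauchy's estimate give $\|F_k\|_2\le C\theta(1+\eta/2)^k$. By Minkowski's inequality and (11),

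$$\Big(\sum_\ell|F(\lambda_\ell)y_\ell|^2\Big)^{1/2}\le\sum_{k\ge0}(1+\eta)^{-k}\|F_kY\|_2\le C\theta .$$

This step handles all the $\lambda_\ell$ together, which is why no spectral gap is needed.

By Lemma A.1, Bessel's inequality and (10),

$$\sum_\ell\big(g_a(\lambda_\ell)-\gamma_a(\lambda_\ell)\big)^2(\mathcal M\phi_\ell)(a)^2\le C\beta^2q\,p\le C\theta^2 .$$

Since $|g_a|\le C$, inserting these two bounds into (12) gives

$$\sum_\ell\big(\lambda_\ell\phi_\ell(a)-\gamma_a(\lambda_\ell)(\mathcal M\phi_\ell)(a)\big)^2\le C\theta^2 .$$

For an individual $a=i$, we have $\sqrt2\,\tau_0\lambda_\ell\phi_\ell(i)=\langle\mathbf Z_i,\mathbf v_\ell\rangle$ and $\sqrt2\,\tau_0(\mathcal M\phi_\ell)(i)=p\langle\mathbf A_i,\mathbf v_\ell\rangle$. The theorem follows because $\tau_0^2\theta^2=p(\kappa+q^2)$. ∎

### A.3 Proofs of Theorem 4.3 and Corollary 4.4

The $\mathbf v_\ell$ are orthonormal, so Lemma 4.1 gives

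$$\|T_i\|\le L,\qquad\|T_i-T_j\|\le L(\Lambda(\tau)-1)\Delta_{ij}.$$

Also $w(\sigma_\ell)\le L$ for $\ell\in S(\tau)$, since $\Lambda\ge1$. Now write

$$T_i\mathbf A_i-T_j\mathbf A_j=T_i(\mathbf A_i-\mathbf A_j)+(T_i-T_j)\mathbf A_j$$

and apply (4) to $i$ and $j$. This proves (5) for $\tilde A$. Clipping does not increase distances, so Theorem 4.3 follows.

For the corollary, note that $mnp\ge Np/2$. Chernoff's bound gives $|\hat p/p-1|\le\eta/4$ with probability at least $1-N^{-10}$. On this event, $\tau\ge2(1+\eta)\sqrt{\rho p}\ge\tau_\eta$. By Lemma 4.1(3),

$$\Lambda(\tau)\le1+\frac1{1+8\eta},\qquad L=\frac p{\hat p}\Lambda(\tau)\le\frac{2+8\eta}{(1-\eta/4)(1+8\eta)}\le2 .$$

Together with $\|\mathbf A_j\|_{\rm rms}\le1$, this proves the first claim.

For sign-valued observations, $V_{ik}=p-p^2A_{ik}^2$. For exact observations, $V_{ik}=p(1-p)A_{ik}^2$. Since $|A_{ik}^2-A_{jk}^2|\le2|A_{ik}-A_{jk}|$, the Cauchy–Schwarz inequality gives, respectively,

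$$\Delta_{ij}\le2p\|\mathbf A_i-\mathbf A_j\|_{\rm rms}\qquad\text{and}\qquad\Delta_{ij}\le2\|\mathbf A_i-\mathbf A_j\|_{\rm rms}. \tag{13}$$

The other two claims follow. ∎

### A.4 Proof of Theorem 4.5

**Construction.** Choose $J\subset[n]$ of size $\lceil\delta n\rceil$ and $I\subset[m]\setminus\{1,2,3\}$ of size $\lceil\delta m\rceil$. Let $A=\mathbf a\mathbf 1_J^T$, where $a_1=-a_2=a_3=c$, $a_i=b$ for $i\in I$, and $a_i=0$ otherwise. Choose $b\ge0$ so that

$$\|pA\|^2=p^2|J|\big(3c^2+b^2|I|\big)=\lambda^2\tau_0^2 .$$

This is eventually possible with $b\le1$, because $p^2|J|\le2\delta\tau_0^2$ and $b^2\le4\lambda^2/(\delta^2p\min(m,n))\to0$.

Let $X_{ik}=A_{ik}$ if $i\in I$ or $k\in J$. All other entries of $A$ are zero. For these, let $X_{ik}$ be a uniform sign, multiplied by $\sqrt{1-\Delta}$ when $i=3$.

Then $\Delta_{12}=0$, $\Delta_{13}=\Delta(1-|J|/n)$ and $\|\mathbf A_1\|_{\rm rms}\sim c\sqrt\delta$. Also $\kappa=1$, so $\varepsilon=o(\delta)$.

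**The retained component.** Let $\mathbf u=\mathbf a/\|\mathbf a\|_2$, $\mathbf v=\mathbf 1_J/\sqrt{|J|}$ and $E=Z-pA$. The first three coordinates of $\mathbf u$ each have square $c^2p^2|J|/(\lambda\tau_0)^2\le2\delta$. Hence

$$\mathbb E\|E\mathbf v\|_2^2\le p(3+|I|)=o(\tau_0^2),\qquad\mathbb E\|E^T\mathbf u\|_2^2\le p|J|+6\delta np=o(\tau_0^2).$$

So $\phi=(\mathbf u,\mathbf v)/\sqrt2$ satisfies $\|(\mathcal Z-\lambda)\phi\|_2=\|\mathcal E\phi\|_2\to0$ in probability.

The matrix $\mathcal M$ has exactly one positive eigenvalue. By Weyl's inequality, on $\mathcal N$ every eigenvalue of $\mathcal Z$ except the largest is at most $1+\eta/4$. Expanding $\phi$ in an eigenbasis of $\mathcal Z$ shows that $\sigma_1/\tau_0\to\lambda$ and $\langle\phi,\phi_1\rangle^2\to1$ in probability. In particular, $\langle\mathbf v,\mathbf v_1\rangle^2\to1$.

Thus $S(\tau)=\{1\}$ for all $\tau\in[\tau_\eta,\sigma_1)$. For $i=1,2,3$, the row $\mathbf A_i$ is a multiple of $\mathbf v$, so (4) gives

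$$\big\|\tilde{\mathbf A}_i-w(\sigma_1)\gamma_i(\sigma_1)\mathbf A_i\big\|_{\rm rms}\le o(1)\,w(\sigma_1)\|\mathbf A_1\|_{\rm rms}. \tag{14}$$

**The gains.** We have $V_{ik}=p$ whenever $i\notin I\cup\{3\}$ and $k\notin J$. By monotonicity in $V$ and Lemma 4.1(1), the gains of these individuals and features lie between the values of $\Lambda,\Lambda'$ for dimensions $(m-|I|-1,\,n-|J|)$ and those for dimensions $(m,n)$.

With $x=mp/\sigma^2$ and $y=np/\sigma^2$, we have $\Lambda=1+y\sigma^2t$ and $\Lambda'=1+x\sigma^2t$, where

$$\sigma^2t=\frac2{1-x-y+\sqrt{(1-x-y)^2-4xy}} .$$

These functions are uniformly continuous on $\{\sqrt x+\sqrt y\le1/(1+\eta)\}$. So, uniformly in $\sigma\ge\tau_\eta$, we get $\gamma_1=\gamma_2=\Lambda+o(1)$ and $\gamma'_k=\Lambda'+o(1)$ for $k\notin J$.

Using (3) and $np\Lambda'/\sigma^2=1-1/\Lambda$,

$$\frac1{\gamma_3}=1-(1-\Delta)\Big(1-\frac1\Lambda\Big)+o(1)=\frac{1+(\Lambda-1)\Delta}{\Lambda}+o(1).$$

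Substituting into (14) proves the claim for $\tilde A$. Since $L_1\le1/c$, the three target vectors lie in $[-1,1]^n$, and clipping cannot increase the distance to them. ∎

### A.5 Proof of Proposition 4.6

Let $B$ consist of the first two rows of $Z$, and put $R=Z^TZ-B^TB$. Let $P$ and $P_0$ be the spectral projectors of $Z^TZ$ and $R$ onto eigenvalues above $\tau^2$. Since $Z^TZ\succeq R$, we have $k:=\operatorname{rank}P\ge\operatorname{rank}P_0$. Let $P_1\succeq P_0$ project onto $k$ leading eigenvectors of $R$.

Ky Fan's maximum principle gives $\operatorname{tr}(PZ^TZ)\ge\operatorname{tr}(P_1Z^TZ)$ and $\operatorname{tr}(PR)\le\operatorname{tr}(P_1R)$. Subtracting,

$$\|BP\|_F^2\ge\|BP_1\|_F^2\ge\|BP_0\|_F^2 .$$

Replacing $\mathbf Z_2$ by $-\mathbf Z_2$ changes neither $P$ nor the law of $Z$, so $\mathbb E\langle P\mathbf Z_1,\mathbf Z_2\rangle=0$. Also, $P_0$ is independent of $B$. Therefore

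$$\mathbb E\|P(\mathbf Z_1-\mathbf Z_2)\|_2^2=\mathbb E\|BP\|_F^2\ge2p\,\mathbb E\operatorname{rank}P_0 .$$

Deleting the two zero rows does not change the nonzero singular values of $A$. On $\mathcal N$, Weyl's inequality therefore gives $\operatorname{rank}P_0\ge\operatorname{rank}A=\kappa$. Since $\mathbb P(\mathcal N)\ge1/2$ and $\tilde{\mathbf A}_i=P\mathbf Z_i/p$, the result follows. ∎

### A.6 Proof of Theorem 4.7

The rounded data satisfy the model of Section 3.1 with the same $A$ and with sign-valued observations. For $\psi_\star$ we have $L=1$, and Lemma 4.1(3) gives $\Lambda(\tau)-1\le1/(\lambda^2-1)$. The fairness bound now follows from (5) and (13).

For the error bound we use a standard argument (see Chatterjee, 2015; Xu, 2018), working on $\mathcal N$. Let $M=pA$, and let $M_>$ be its part with singular values above $\eta\tau_0/2$. By the definition of $\kappa$,

$$k:=\operatorname{rank}M_>\le4\kappa/\eta^2,\qquad\|M-M_>\|_F^2\le\tau_0^2\kappa .$$

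We have $\|Z-M_>\|\le(1+3\eta/4)\tau_0<\tau$, so $\operatorname{rank}\tilde A\le k$.

For $\sigma>\tau$, Lemma 4.1(3) gives $0\le\sigma-p\psi_\star(\sigma)\le\tau_0^2/\sigma\le\tau$. Hence $\|p\tilde A-Z\|\le\tau$.

The matrix $p\tilde A-M_>$ therefore has rank at most $2k$ and norm at most $2\tau$. It follows that

$$\|p\tilde A-M\|_F^2\le16k\tau^2+2\tau_0^2\kappa\le C\lambda^2Np\,\kappa .$$

Clipping does not increase the error. Dividing by $p^2mn$ and using $N/(mn)\le2/\min(m,n)$ completes the proof. ∎
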